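# Certifying Orthogonal Tensor Decompositions via One- and Two-Mode Singular Values

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for orthogonal tensor decomposition assume that the input is close to an orthogonally decomposable tensor. We show that, for order $k\ge4$, this assumption can be certified from singular values alone. If the entropies of the two-mode singular values of a unit tensor exceed those of its one-mode singular values by at most $\Gamma$, then the tensor is within Frobenius distance $O(\sqrt{k\Gamma})$ of an orthogonally decomposable tensor over $\mathbb C$. The constant is independent of the dimensions, the rank and the sizes of the components. We deduce this from a stability theorem for strong subadditivity: a tripartite quantum state whose three conditional mutual informations sum to $\Delta$ is within Hellinger distance $O(\sqrt\Delta)$ of a mixture of locally orthogonal product states. This bound is also dimension-free, and its order is optimal.

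## 1 Introduction

Orthogonal tensor decompositions are a standard tool for estimating latent variable models [1]. Their analysis starts from the model

$$\mathcal T=\sum_x\lambda_x\,v_1^x\otimes\cdots\otimes v_k^x+\mathcal E,\tag{1}$$

where each family $\{v_i^x\}_x$ is orthonormal and $\mathcal E$ is small. Much is known about recovering the factors under this model [1, 3, 17, 19, 22, 24]. These results presuppose that a representation (1) with small $\mathcal E$ exists, and for most tensors it does not.

The two-mode higher-order SVD of Wang and Song [24] rests on the fact that, when $\mathcal E=0$, equation (1) is an SVD of every unfolding of $\mathcal T$. In particular, the one-mode and two-mode unfoldings have the same singular values. In this paper we prove a robust converse. If these spectra have nearly the same entropy, then (1) holds with a small $\mathcal E$, and no factor of the dimension is lost. Exact decomposability has been characterized by polynomial equations [4] and by separability of marginals [23], but those results do not give such a bound.

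The question is naturally one about quantum entropy, since a small entropy gap means that several instances of strong subadditivity are nearly tight. States for which one instance is exactly tight, the quantum Markov chains, were classified by Hayden, Jozsa, Petz and Winter [10]. That classification is not stable [11]: a state can have arbitrarily small conditional mutual information and remain at constant distance from every Markov chain [6]. What survives is the existence of an approximate recovery channel [8, 13]. Bounds on the distance to separable states either depend on the dimension [16] or use a weaker norm [5].

We show that dimension-free stability returns when all three conditional mutual informations of a tripartite state are small. The exact case is a form of double Markovity [9, 10]. An asymptotic classical analogue, on extracting common information, appears in [18]. To our knowledge, no dimension-free quantum bound was previously available, with any modulus of continuity.

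The proof borrows three ideas. The first step uses complex interpolation as in [13]. We then alternate between splitting a projector and reducing its error, as in Kitaev's theorem on approximate $C^*$-algebras [14] and the self-improvement step of [12]. Splitting uses Cheeger's level-set argument. Kitaev's hypotheses are uniform over all directions, whereas entropy controls errors only on average. The main new step is a variational barrier that keeps an unbounded number of splittings away from the directions where the error concentrates.

Section 2 fixes notation, and Section 3 states the main theorems. Section 4 presents the key lemmas. All proofs are in Section 5.

## 2 Preliminaries

All spaces are complex and finite-dimensional. We write $\|\cdot\|$ for the Frobenius norm and $\|\cdot\|_\sigma$ for the spectral norm. The symbol $1[A>s]$ denotes a spectral projector, and $P^\perp=I-P$. The letter $C$ denotes absolute constants, and $C_t$ denotes constants depending only on $t$.

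A *state* is a positive semidefinite matrix $\rho$ of trace one on a tensor product of *modes*. For a set $J$ of modes, $\rho_J$ is the marginal, obtained by partial trace. We put

$$R=\rho^{1/2},\qquad R_J=\rho_J^{1/2},\qquad S_J=-\operatorname{tr}\rho_J\log\rho_J .$$

In a product of matrices, each factor is extended by the identity to the modes occurring in that product. The *Hellinger distance* is $h(\rho,\sigma)=\|\rho^{1/2}-\sigma^{1/2}\|$. The *conditional mutual information* is

$$I(i:l\,|\,j)=S_{ij}+S_{jl}-S_j-S_{ijl}\ge0 .$$

A *channel* is a completely positive trace-preserving map. A *measurement* is a family $M^x\succeq0$ summing to $I$. It is *projective* if each $M^x$ is a projector. We use the standard entropy inequalities of [20].

A unit tensor $\mathcal T\in\mathbb C^{d_1\times\cdots\times d_k}$ defines the state $\operatorname{Vec}(\mathcal T)\operatorname{Vec}(\mathcal T)^*$. Then $\rho_J$ is the Gram matrix of the unfolding whose rows are indexed by $J$. Hence $S_J=-\sum_a\mu_a^2\log\mu_a^2$, where the $\mu_a$ are the singular values of that unfolding. A tensor is *orthogonally decomposable* (OD) if it has the form (1) with $\mathcal E=0$.

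## 3 One-Mode vs. Two-Mode Spectra

### 3.1 A Certificate of Orthogonal Decomposability

**Definition 3.1** (Entropy Gap). For a unit tensor, let $\Gamma=\max_{i\ne j}S_{ij}-\min_iS_i$.

**Theorem 3.1.** *Let $\mathcal T$ be a unit tensor of order $k\ge4$. Let $\varepsilon$ be its Frobenius distance to the OD tensors, and let $d=\max_i d_i$. Then*

$$\varepsilon^2\le Ck\,\Gamma\qquad\text{and}\qquad\Gamma\le3\varepsilon^2\log(ed/\varepsilon^2).$$

*If $\mathcal T$ is symmetric, the first bound is achieved by a tensor $\sum_x\lambda_x(v^x)^{\otimes k}$ with orthonormal $v^x$.*

Thus $O(k^2)$ matrix SVDs determine $\varepsilon^2$ up to a factor of $k$ and a logarithm. No singular vector is needed.

**Remark 3.1.** The restriction $k\ge4$ is necessary. The normalized $3\times3\times3$ determinant tensor is not OD, yet all its unfoldings have the singular values of an OD tensor. Complex factors are also necessary. The real tensor $\operatorname{Re}\,(e_1+\mathrm ie_2)^{\otimes k}$ is OD over $\mathbb C$ but not over $\mathbb R$.

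### 3.2 Three Approximate Markov Conditions

**Definition 3.2.** A state on three modes is an *orthogonal product mixture* (OPM) if it equals

$$\sum_xp_x\,\sigma_1^x\otimes\sigma_2^x\otimes\sigma_3^x,$$

where, for each $i$, the states $\{\sigma_i^x\}_x$ have mutually orthogonal supports.

In such a state each party can read a common classical label, and the parties are independent given the label. This is a symmetric form of the spectrum broadcast structure of [15].

**Theorem 3.2.** *For every state $\rho$ on three modes there is an OPM state $\sigma$ with*

$$h(\rho,\sigma)^2\le C\Delta,\qquad\Delta=I(1:2|3)+I(1:3|2)+I(2:3|1).$$

In particular, $\rho$ is within trace distance $C\sqrt\Delta$ of a fully separable state.

**Remark 3.2.** The linear dependence on $\Delta$ is optimal. Mix a product state with weight $1-p$ and a fixed non-OPM state with weight $p$, on locally orthogonal supports. Then $\Delta$ is proportional to $p$. The squared distance is of order $p$ by Lemma 4.1(a) and Theorem 4.1 below.

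## 4 Decomposition via Error Reduction and Descent

In this section there are three modes, and $(i,j,l)$ denotes any ordering of them.

### 4.1 The Defect

Entropy has no dimension-free modulus of continuity, so we first replace it by a Lipschitz quantity. For $\rho\succeq0$ of any trace, define

$$\delta(\rho)^2=\sum_{(i,j,l)}\|R_{ij}R_j^{-1}R_{jl}-R\|^2+\sum_i\int_{-1}^1\|[\rho_i^{\mathrm it},R]\|^2\,dt,\qquad \nu(\rho)=\min_{A,B\succeq0}h(\rho_{13},A\otimes B).$$

Inverses and imaginary powers are taken on supports. Both $\delta^2$ and $\nu^2$ are homogeneous of degree one in $\rho$.

**Proposition 4.1.** *Every state satisfies $\delta^2\le C\Delta$.*

A *labeling* $P$ consists of projective measurements $(P_i^x)_x$ on the three modes, with a common label set containing $0$. Put $P^x=P_1^x\otimes P_2^x\otimes P_3^x$. The *blocks* and the *cut* of the labeling are

$$\rho^{(x)}=P^x\rho P^x,\qquad\kappa(P)=\operatorname{tr}\rho-\sum_x\operatorname{tr}\rho^{(x)}.$$

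For a state, the cut is the probability that the three labels are not all equal. If $\rho\succ0$, each nonzero block is positive definite on its own product space.

**Lemma 4.1** (Properties of the Defect).

*(a) We have $|\delta(\rho)-\delta(\sigma)|\le Ch(\rho,\sigma)$. Moreover, $\delta^2$ is additive over sums with locally orthogonal supports.*

*For a state $\rho\succ0$, the following also hold.*

*(b) The channel $\mathcal R_{j\to ij}(Z)=R_{ij}R_j^{-1}ZR_j^{-1}R_{ij}$ satisfies $h(\mathcal R_{j\to ij}\rho_{jl},\rho)\le\sqrt2\,\delta$.*

*(c) Every labeling satisfies $h(\rho,\sum_x\rho^{(x)})^2+\sum_x\delta(\rho^{(x)})^2\le C(\kappa+\delta^2)$.*

*(d) $h(\rho,\rho_1\otimes\rho_2\otimes\rho_3)\le C(\nu+\delta)$.*

### 4.2 Improving a Labeling

Nonzero labels will represent components already found, and label $0$ will represent the remainder. The next two lemmas reduce the errors of the components already found.

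**Lemma 4.2** (Majority Vote). *Let $\rho\succ0$ be a state, $P$ a labeling and $0<\gamma<1$. There is a labeling $Q$ with the same labels such that*

$$\kappa(Q)\le\gamma\kappa(P)+C_\gamma\delta^2 .$$

*The $Q$-label of mode 1 differs from the $P$-label of mode 3 with probability at most $C\kappa(P)+C_\gamma\delta^2$.*

**Lemma 4.3** (Trimming). *Let $\rho\succ0$ and $0<t<1/2$. There is a labeling by $\{0,1\}$ with*

$$\kappa+\nu(\rho^{(1)})^2\le Ct^2\nu(\rho)^2+C_t\delta(\rho)^2,\qquad\operatorname{tr}\rho^{(0)}\le C_t\big(\nu(\rho)^2+\delta(\rho)^2\big).$$

The third lemma finds a new component, whose mass may be arbitrarily small.

**Lemma 4.4** (Existence of One Component). *For every $\eta>0$ there is $\epsilon>0$, depending only on $\eta$, with the following property. If $\rho\succ0$ and $\delta^2\le\epsilon\operatorname{tr}\rho$, then some labeling by $\{0,1\}$ satisfies*

$$\kappa+\nu(\rho^{(1)})^2<\eta\operatorname{tr}\rho^{(1)}.$$

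Together these lemmas show that the defect is a two-sided estimate of the distance.

**Theorem 4.1.** *Every state satisfies $C^{-1}\delta(\rho)\le\min_{\sigma\in\mathrm{OPM}}h(\rho,\sigma)\le C\delta(\rho)$.*

Theorem 3.2 follows from Proposition 4.1 and Theorem 4.1.

## 5 Proofs

### 5.1 Auxiliary Results

**(F1)** Channels do not increase $h$ [21]. Also, for $0\preceq M\preceq I$, the quantity $(\operatorname{tr}\rho M)^{1/2}=\|M^{1/2}R\|$ is 1-Lipschitz in $h$.

**(F2)** If $A,B$ are Hermitian and $f$ is $L$-Lipschitz, then $\|f(A)Z-Zf(B)\|\le L\|AZ-ZB\|$. This is seen entrywise in the eigenbases. Applied to Hermitian dilations, it gives the inequality of [2]:

$$h(MM^*,NN^*)\le\sqrt2\,\|M-N\|.$$

**(F3)** For matrices $A_a$ on mode $i$ and $B_a$ on mode $j$,

$$\Big\|\Big[\big(\textstyle\sum_aA_a^*A_a\big)^{1/2}-\big(\sum_aB_aB_a^*\big)^{1/2}\Big]R\Big\|^2\le\sum_a\|(A_a-B_a)R\|^2+\sum_a\|(A_a^*-B_a^*)R\|^2 .$$

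To see this, regard $R$ as a list of matrices $Z$ with rows in mode $i$ and columns in mode $j$. Then $(A-B)R$ is the list of matrices $AZ-ZB^T$. Form the Hermitian dilations of the block columns $(A_a)$ and $(B_a^T)$. Apply (F2) to them with $f=|\cdot|$ and $I\otimes Z$, and keep the corner block.

**(F4)** If $A$ acts on the modes $J$, $B$ acts on other modes, and both are Hermitian, then $\|[A,R_J]\|\le\sqrt2\,\|(A-B)R\|$. Indeed, (F1) and (F2) give

$$h(e^{\mathrm isA}\rho_Je^{-\mathrm isA},\rho_J)\le\sqrt2\,\|(e^{\mathrm isA}-e^{\mathrm isB})R\|.$$

Divide by $s$ and let $s\downarrow0$.

**(F5)** Suppose a channel from mode $j$ to modes $j,l$ takes $\rho_{ij}$ to within $r$ of $\rho$. Every channel $\mathcal C$ on mode $i$ commutes with it, so

$$h(\mathcal C\rho,\rho)\le h(\mathcal C\rho_{ij},\rho_{ij})+2r.$$

**Frequencies.** For $\rho\succ0$, work in eigenbases of the $\rho_i$. An entry whose row and column have eigenvalues $p,p'$ in mode $i$ has *frequency* $\omega_i=\log(p/p')$. Let $\circ$ denote entrywise multiplication. Up to absolute constants,

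$$\int_{-1}^1\|[\rho_i^{\mathrm it},Z]\|^2dt\asymp\|\min(1,|\omega_i|)\circ Z\|^2.\tag{2}$$

The same holds for $\rho_i\otimes\rho_l$ and $\omega_i+\omega_l$.

**Slices.** Fix an orthonormal basis $E^a$ of the Hermitian matrices on mode $l$. A matrix $K_i=\sum_aK_i^a\otimes E^a$ on modes $i,l$ has the family of *slices* $\mathbf K_i=(K_i^a)_a$. For a family we write $\|\mathbf KZ\|^2=\sum_a\|K^aZ\|^2$. Then

$$\sum_aK_i^{a*}K_i^a=\operatorname{tr}_lK_i^*K_i,\qquad\|\mathbf K_iR\|=\|\mathbf K_iR_i\|,\qquad\|(\mathbf K_i-\mathbf K_j)R\|=\|(K_i-K_j)R_{ij}\|.$$

### 5.2 Proof of Lemma 4.1

(a) View $R$ as a matrix $M$ with rows in mode $i$. Then $\rho_i^{\mathrm it}R=(MM^*)^{\mathrm it}M$. This is Lipschitz in $R$, by (F2) applied to the dilation of $M$ and the function $x|x|^{2\mathrm it}$. Taking adjoints handles $R\rho_i^{\mathrm it}$.

Next, let $A^a$ and $B^b$ be the slices of $R_{ij}$ and $R_{jl}$ that act on mode $j$. Stack all of them in a column $N$, so that $N^*N=2\rho_j$. The $(a,b)$ block of $(NN^*)^{1/2}$ is $A^aR_j^{-1}B^b/\sqrt2$. Hence $R_{ij}R_j^{-1}R_{jl}$ is Lipschitz in $R$, by (F1) and (F2). Additivity is immediate from the definition.

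(b) Apply (F2) to $R_{ij}R_j^{-1}R_{jl}$ and $R$.

(c) Let $\mathcal C(Z)=\sum_xP_1^xZP_1^x$. The block rows $(P_1^xR)_x$ and $(P_3^xR)_x$ are at distance at most $\sqrt{2\kappa}$. Applying (F2) and tracing out mode 3 gives $h(\mathcal C\rho_{12},\rho_{12})\le2\sqrt\kappa$. By (F5), $h(\mathcal C\rho,\rho)\le C(\sqrt\kappa+\delta)$. Compressing $\mathcal C\rho$ by $\sum_xP^x$ moves it by at most $\sqrt{2\kappa}$ and produces $\sum_x\rho^{(x)}$. Now use (a).

(d) Let $A\otimes B$ attain $\nu$, with $\operatorname{tr}B=1$. Taking marginals gives $h(\rho_{13},\rho_1\otimes B)\le2\nu$, and then $h(\rho_{13},\rho_1\otimes\rho_3)\le4\nu$. By (F5), the channel that replaces mode 1 by a fresh copy of $\rho_1$ moves $\rho$ by at most $C(\nu+\delta)$. The same holds for mode 3. Apply both channels. ∎

### 5.3 Proof of Proposition 4.1

By continuity we may assume $\rho\succ0$. Write $u_J=\rho_J^{\mathrm it}$ and $u=\rho^{\mathrm it}$.

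**Interpolation.** The entire function $f(z)=\operatorname{tr}(\rho^{1-z}\rho_{ij}^z\rho_j^{-z}\rho_{jl}^z)$ is bounded on the strip $0\le\operatorname{Re}z\le1/2$. It satisfies $f(0)=1$ and $f'(0)=-I(i:l|j)$. The values $f(\mathrm it)$ and $f(1/2+\mathrm it)$ are the inner products of the unit vector $Ru$ with the unit vectors

$$u_{ij}u_j^{-1}u_{jl}R\qquad\text{and}\qquad u_{ij}R_{ij}R_j^{-1}u_j^{-1}u_{jl}R_{jl}.\tag{3}$$

So on the boundary, $1-\operatorname{Re}f$ is half a squared distance.

At a real point $x$ of the strip, the two Poisson kernels are $\sin(2\pi x)/(\cosh2\pi t\mp\cos2\pi x)$. Both are at least $x/C$ for $|t|\le1$ and $0<x<1/4$. Let $r(t)$ be the largest distance from $Ru$ to a vector in (3), over all orderings. Dividing the Poisson formula for $1-\operatorname{Re}f(x)$ by $x$ and letting $x\downarrow0$ gives

$$\int_{-1}^1r(t)^2dt\le C\Delta .$$

**Removing the rotation.** Fix $t$, and let $\approx$ mean distance at most $Cr(t)$. Put $w_{jl}=u_j^{-1}u_l^{-1}u_{jl}$. Multiplying (3) on the left by $u_l^{-1}u_{ij}^{-1}$, and also exchanging $i$ and $j$, gives

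$$w_{jl}R\approx w_{il}R,\qquad R_{ij}R_j^{-1}w_{jl}R_{jl}\approx w_{jl}R.\tag{4}$$

By (3) and (F2), conjugation by $u_{ij}R_{ij}R_j^{-1}u_j^{-1}$ is a channel that takes $\rho_{jl}$ to within $Cr(t)$ of $\rho$.

Starting from $\rho$, use these channels to generate a copy $1'$ of mode 1 from mode 3, and then a copy $2'$ of mode 2 from $1'$. Call the resulting state $\hat\rho$. By (F5), generating a mode and discarding it moves $\rho$ by at most $Cr(t)$. Hence the marginals of $\hat\rho$ on $123$, $1'23$ and $1'2'3$ are all within $Cr(t)$ of $\rho$.

Using the first relation in (4) on these three marginals,

$$w_{12}\hat R\approx w_{23}\hat R\approx w_{1'3}\hat R\approx w_{1'2'}\hat R .$$

Apply (F2) and trace out $1',2'$. This gives $h(w_{12}\rho w_{12}^*,\rho)\le Cr(t)$. The same holds for every pair, so by (F1),

$$[w_{jl},R]\approx0,\qquad[w_{jl},R_{jl}]\approx0.\tag{5}$$

The map $Z\mapsto R_{ij}R_j^{-1}Z$ is an isometry on matrices acting on modes $j,l$. We can therefore move $w_{jl}$ to the right in (4) and cancel it. Averaging over $t$ gives

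$$\|R_{ij}R_j^{-1}R_{jl}-R\|^2\le C\Delta.\tag{6}$$

Since $u_{jl}$ commutes with $R_{jl}$, relations (5) and (2) also give

$$\|\min(1,|\omega_j+\omega_l|)\circ R_{jl}\|^2\le C\Delta.\tag{7}$$

**From two frequencies to one.** Let $\phi(\omega)=\min(1,e^{-\omega})$. For $i=1,2$ put $Y_i=\phi(\omega_i)\circ R_{i3}$ and $K_i=Y_iR_i^{-1}$. By (7), $Y_i$ is within $C\sqrt\Delta$ of $\phi(-\omega_3)\circ R_{i3}$. The map $Y\mapsto YR_i^{-1}R_{12}$ is an isometry that commutes with entrywise multiplication by $\phi(-\omega_3)$. Hence (6) gives $\|(\mathbf K_1-\mathbf K_2)R\|^2\le C\Delta$.

Slices on different modes commute, so $\langle K_1^aR,K_2^aR\rangle=\langle K_2^{a*}R,K_1^{a*}R\rangle$. Consequently,

$$\sum_{i=1,2}\big(\|\mathbf K_iR\|^2-\|\mathbf K_i^*R\|^2\big)=\|(\mathbf K_1-\mathbf K_2)R\|^2-\|(\mathbf K_1^*-\mathbf K_2^*)R\|^2\le C\Delta .$$

The $i$th summand is $\|Y_i\|^2-\|e^{\omega_i/2}\circ Y_i\|^2$. Since $R_{i3}$ is Hermitian, its entries pair up with opposite frequencies and equal magnitudes. Moreover,

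$$\phi(\omega)^2(1-e^\omega)+\phi(-\omega)^2(1-e^{-\omega})=(1-e^{-|\omega|})^2.$$

So the summand equals $\frac12\|(1-e^{-|\omega_i|})\circ R_{i3}\|^2$. By (2), $\int_{-1}^1 h(u_1\rho_{13}u_1^*,\rho_{13})^2dt\le C\Delta$. By (6) and (F5), we may replace $\rho_{13}$ by $\rho$. The other modes are symmetric. ∎

### 5.4 Proof of Lemma 4.2

We use the following theorem of de la Salle [7]. If a measurement $M$ and a state $\sigma$ satisfy $\sum_x\operatorname{tr}\sigma(M^x)^2\ge1-s$, then some projective measurement $Q$ on the same space satisfies $\sum_x\operatorname{tr}\sigma(M^x-Q^x)^2\le9s$.

**Lemma 5.1.** *Let $\rho\succ0$ be a state. Suppose that measurements $M$ on mode $i$ and $N$ on mode $j$ disagree with probability $s$. Then each of the modes $i$ and $l$ has a projective measurement that disagrees with $N$ with probability at most $C(s+\delta^2)$.*

*Proof.* Cauchy–Schwarz gives $\sum_x\|M^xR\|^2\ge1-2s$. Take $Q$ from the theorem above. Its probability of disagreeing with $N$ is

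$$\sum_x\|(I-Q^x)(N^x)^{1/2}R\|^2\le2s+36s .$$

On mode $l$, apply $\mathcal R_{l\to il}$ and measure the new copy of mode $i$ with $M$. By Lemma 4.1(b), this measurement disagrees with $N$ with probability at most $C(s+\delta^2)$. Round it in the same way. ∎

Fix an integer $m$. On mode 1, apply $\mathcal R_{1\to13}$ a total of $m$ times, measuring each new copy of mode 3 with $P_3$. This produces labels $a_1,\dots,a_m$. Produce $b_1,\dots,b_m$ from mode 2 in the same way. Let $z$ be the $P$-label of the original mode 3, and let $q^2=\Pr(a_1\ne b_1)$.

We claim that any two distinct variables $y,y'$ among these $2m+1$ satisfy

$$\big|\Pr(y\ne y')^{1/2}-q\big|\le Cm\delta.\tag{8}$$

A step whose outcome is discarded moves $\rho_{12}$ by at most $\sqrt2\delta$. This proves (8) for the pairs $(a_s,b_t)$. Next, the states $\mathcal R_{1\to13}\rho_{12}$, $\mathcal R_{2\to23}\rho_{12}$ and $\rho$ are within $C\delta$ of each other. So in a pair $(a_s,a_t)$ with $s<t$, or a pair $(z,a_t)$, the first variable may instead be generated from mode 2. This reduces these pairs to the first case. The remaining pairs are symmetric.

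By Lemma 4.1(b), $a_1$ disagrees with the $P$-label of mode 2 with probability at most $C(\kappa+\delta^2)$. Thus $\Pr(a_1\ne z)\le C(\kappa+\delta^2)$. By (8) with $m=1$, we get $q^2\le C(\kappa+\delta^2)$.

Let $\hat a,\hat b$ be the empirical distributions of the two lists. By (8),

$$\mathbb E\|\hat a-\hat b\|^2=\frac1{m^2}\sum_{s,t}\big[2\Pr(a_s\ne b_t)-\Pr(a_s\ne a_t)-\Pr(b_s\ne b_t)\big]\le\frac{3q^2}m+C_m\delta^2 .$$

By Markov's inequality, the event $\mathcal G=\{\min(\hat a(z),\hat b(z))\le0.9\}$ has probability at most $Cq^2+C_m\delta^2$.

Choose $\theta$ uniformly in $[0.6,0.9]$. Each mode outputs its label of frequency greater than $\theta$, or $0$ if there is none. Outside $\mathcal G$, both outputs equal $z$. Given the lists, the outputs differ with probability at most $7\|\hat a-\hat b\|$. By Cauchy–Schwarz, some fixed $\theta$ gives disagreement probability at most $Cq^2/\sqrt m+C_m\delta^2$.

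Choose $m$ large in terms of $\gamma$. Use Lemma 5.1 to obtain $Q_1$ and $Q_3$, and once more, with $N=Q_1$, to obtain $Q_2$. Both conclusions follow by union bounds. ∎

### 5.5 Proof of Lemma 4.3

Normalize $\operatorname{tr}\rho=1$ and put $v=\nu+\delta$. If $v>t^2$, give everything label $0$. So assume $v\le t^2$.

**Hermitian coordinates.** For $i=1,2$, let $L_i^a$ be the slices of $R_{i3}$. Define

$$c^a=\operatorname{tr}(R_1L_1^a),\qquad Y_i^a=L_i^a-c^aR_i,\qquad W_i^a=Y_i^aR_i^{-1}.$$

Then $\operatorname{tr}(R_1Y_1^a)=0$ and $\|\mathbf Y_1\|=\min_Z\|R_{13}-R_1\otimes Z\|\le2\nu$. Since $\sum_a(c^a)^2\le1$, we also have

$$\sum_aW_i^{a*}W_i^a\preceq4I,\qquad\|(\mathbf W_1-\mathbf W_2)R\|\le2\delta.\tag{9}$$

Let $H_i^a$ be the Hermitian solution of $H_i^aR_i+R_iH_i^a=2Y_i^a$. Entrywise,

$$H_i^aR_i-Y_i^a=-\tanh(\omega_i/4)\circ L_i^a.$$

So $\|\mathbf H_iR_i-\mathbf Y_i\|\le C\delta$, by (2) and (F1). Put $F_i=(\sum_a(H_i^a)^2)^{1/2}$. Then (9), (F3) and (F4) give

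$$\|F_iR\|\le Cv,\qquad\|(F_1-F_2)R\|\le C\delta,\qquad\|[F_i,R_i]\|\le C\delta .$$

**The labeling.** Let $P_i=1[F_i\le s]$ for $i=1,2$, with $s$ uniform in $[t,2t]$. Then $\|P_i^\perp R\|\le Cv/t$, which gives the bound on $\operatorname{tr}\rho^{(0)}$. The commuting matrices $F_1,F_2$ have a joint distribution under $\rho$, and

$$\mathbb E_s\|(P_1-P_2)R\|^2\le t^{-1}\,\mathbb E\big[|F_1-F_2|\,1\{\max(F_1,F_2)>t\}\big]\le C\delta v/t^2 .$$

Fix an $s$ achieving this bound, and obtain $P_3$ from Lemma 5.1. Give these three projectors label $1$. Then $r^2:=\kappa+\delta^2\le C\delta v/t^2$. Below, $\approx$ means distance at most $Cr$.

**The retained block is nearly a product.** Put $G_i^a=H_i^aP_i$, so that $\sum_aG_i^{a*}G_i^a\preceq s^2I$. By (F4), $[P_i,R_i]\approx0$. Omitting the subscript $i$,

$$F[P,R]=FPRP^\perp-P^\perp[F,R]P-P^\perp RPF\approx0 .$$

It follows that

$$\mathbf G_iR_i\approx\mathbf H_iR_iP_i\approx\mathbf Y_iP_i\approx\mathbf W_iP_iR_i.\tag{10}$$

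Thus $\mathbf G_iR\approx P_3\mathbf W_iR$, and (9) gives $\mathbf G_1R\approx\mathbf G_2R$.

Put $g=\|\mathbf G_1R\|$ and $K=\sum_aG_2^{a*}G_1^a$. Then $g^2\le|\operatorname{tr}\rho_{12}K|+Crg$. For every $Z$ we have $\|KZ\|\le s\|\mathbf G_1Z\|$ and $\|K^*Z\|\le s\|\mathbf G_2Z\|$. Lemma 4.1(d) gives $\|R_{12}-R_1\otimes R_2\|\le Cv$. Hence

$$|\operatorname{tr}\rho_{12}K-\operatorname{tr}(\rho_1\otimes\rho_2)K|\le Ctv(g+r).$$

The second trace is the inner product of the vectors $m_i=(\operatorname{tr}\rho_iG_i^a)_a$. We have $\|m_2\|\le g+Cr$. By (10) and $\operatorname{tr}(R_1Y_1^a)=0$,

$$\|m_1\|\le\|P_1^\perp R_1\|\,\|\mathbf Y_1\|+Cr\le C(v^2/t+r)\le C(tv+r).$$

Altogether $g^2\le C(tv+r)(g+r)$, so $g\le C(tv+r)$.

With $Z=\sum_ac^aE^a$, relation (10) now gives $\|R_{13}P_1-R_1P_1\otimes Z\|\le C(tv+r)$. By (F2), $\nu(P_1\rho P_1)$, and hence $\nu(\rho^{(1)})$, is at most $C(tv+r)$. Finally, $\delta v/t^2\le t^2v^2+t^{-6}\delta^2$. ∎

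### 5.6 Proof of Lemma 4.4

It suffices to prove the lemma with $C\eta$ in place of $\eta$, for $\eta<1$. We choose $\alpha$ sufficiently small in terms of $\eta$, and put $\gamma=\alpha^8$ and $\epsilon=\gamma^4$. Normalize the given matrix and call it $\rho_\circ$, with square root $R_\circ$.

**Step 1: reduction to commuting marginals.** In each mode, group the eigenvalues of the marginal by a randomly shifted grid of mesh $\gamma$ on the logarithmic scale. Let $\mathcal C$ be the channel that deletes all entries whose row and column lie in different groups in some mode. By (2) and Cauchy–Schwarz, some choice of shifts gives

$$\|\mathcal CR_\circ-R_\circ\|^2\le C\sqrt\epsilon/\gamma=C\gamma.$$

Since $\mathcal C$ fixes $(\mathcal CR_\circ)^2$, (F1) gives $h(\mathcal C\rho_\circ,\rho_\circ)^2\le C\gamma$.

Round the eigenvalues up and rescale, to obtain $\theta_i\succ(\rho_\circ)_i$ that is constant on each group and has trace $e^{2\gamma}$. Define

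$$\rho=e^{-2\gamma}\Big[\mathcal C\rho_\circ+(e^{2\gamma}-1)^{-2}\bigotimes_i\big(\theta_i-(\rho_\circ)_i\big)\Big].$$

This state has marginals $e^{-2\gamma}\theta_i$ and commutes with each of them. With $\zeta=R-R_\circ$, Lemma 4.1(a) gives $\|\zeta\|^2+\delta(\rho)^2\le C\gamma$.

**Step 2: Dirichlet forms.** The matrices $H_{il}=R_{il}R_i^{-1}$ are now Hermitian, and $\operatorname{tr}_lH_{il}^2=I$. Put $\xi_l=(H_{il}-H_{jl})R_{ij}$, so that $\|\xi_l\|^2\le C\gamma$. Define positive unital maps from mode $l$ to mode $i$ by

$$\Lambda_{il}A=\operatorname{tr}_l(H_{il}AH_{il}),\qquad\Phi_{il}A=\operatorname{tr}_l(AH_{il}^2).$$

Their values commute with $\rho_i$. Among matrices $M$ on mode $i$, the choice $M=\Phi_{il}A$ minimizes $\|(A-M)R\|$.

For $0\preceq A\preceq I$ on mode $l$, apply (F3) to the slices of $A^{1/2}H_{il}$ and $A^{1/2}H_{jl}$. Since $|x-y|\le2|\sqrt x-\sqrt y|$ on $[0,1]$, we obtain

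$$\|(\Lambda_{il}A-\Phi_{jl}A)R\|^2\le4\varphi_l(A),\qquad\varphi_l(A)=\operatorname{tr}A(\xi_l\xi_l^*+\xi_l^*\xi_l).\tag{11}$$

Let $\mathcal N$ be the algebra of matrices on mode 1 that commute with $\rho_1$. The functional $\tau(A)=\operatorname{tr}\rho_1A$ is a trace on $\mathcal N$. Write $\|A\|_2^2=\tau(A^*A)$. For Hermitian $A,A'\in\mathcal N$ and $j=2,3$, define

$$e_j(A,A')=\operatorname{tr}\big(\rho_j\,\Phi_{j1}A\,\Phi_{j1}A'\big),\qquad\mathcal D_j(A)=\|(A-\Phi_{j1}A)R\|^2=\|A\|_2^2-e_j(A,A).$$

The form $e_j$ is symmetric and nonnegative on positive pairs, and $e_j(A,I)=\tau(A)$. For a spectral decomposition $A=\sum_aa\,\Pi_a$, we therefore have $\mathcal D_j(A)=\frac12\sum_{a,b}e_j(\Pi_a,\Pi_b)(a-b)^2$. Cauchy–Schwarz gives, for $A\succeq0$,

$$\int_0^\infty\mathcal D_j(1[A^2>s])\,ds\le\|A\|_2\sqrt{2\mathcal D_j(A)}.\tag{12}$$

For a projector $Q\in\mathcal N$, an element $0\preceq A\preceq I$ of $\mathcal N$, and $s\in[1/4,3/4]$, we also have

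$$\|1[A>s]-Q\|_2\le4\|A-Q\|_2,\qquad\tau(QA)\le2e_2(Q,A)+2\mathcal D_2(Q).\tag{13}$$

The first inequality follows by expanding in the spectral projectors of $A$ and $Q$. For the second, write $\tau(QA)=\|A^{1/2}QR\|^2$ and replace $Q$ by $\Phi_{21}Q$.

**Step 3: error reduction.** Collect the errors in the positive functional

$$\varphi(A)=\varphi_1(A)+\varphi_3(\Lambda_{31}A)+\langle\xi_3,A\xi_3\rangle+\langle\zeta,(A+\Phi_{21}A+\Phi_{31}A)\zeta\rangle .$$

Write $\varphi(A)=\tau(AD)$ with $0\preceq D\in\mathcal N$, and let $B=1[D>\sqrt\gamma]$. Since $\varphi(I)\le C\gamma$, we have $\tau(B)\le C\sqrt\gamma$.

Let $P\preceq B^\perp$ be a projector in $\mathcal N$, so that $\varphi(P)\le\sqrt\gamma\,\tau(P)$. Put

$$Y_2=\Phi_{21}P,\qquad Y_3=\Lambda_{31}P,\qquad Y=\Lambda_{13}Y_3.$$

By (11) and the minimizing property of $\Phi_{23}$, consecutive terms of the sequence

$$Y_2R,\quad Y_3R,\quad(\Phi_{23}Y_3)R,\quad YR$$

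differ by at most $2\sqrt{\varphi(P)}$. Hence $0\preceq Y\preceq I$ satisfies

$$\mathcal D_2(Y)+\mathcal D_3(Y)\le C\sqrt\gamma\,\tau(P),\qquad\|Y-P\|_2^2\le2\mathcal D_2(P)+C\sqrt\gamma\,\tau(P).\tag{14}$$

**Step 4: the barrier.** The matrix $Y$ need not be supported in $B^\perp$, so (14) cannot simply be iterated. To return to $B^\perp$ cheaply, let $X$ minimize

$$\mathcal J(X)=e_2(X,I-X+B)-\alpha\tau(X)$$

over $0\preceq X\preceq I$ in $\mathcal N$. From $-\alpha\tau(X)\le\mathcal J(X)\le\mathcal J(I)$ we get $\tau(I-X)\le\tau(B)/\alpha$. Put

$$c(A)=\mathcal D_2(A)+\tau(A^2(I-X)).$$

Then $\sqrt c$ is a seminorm on Hermitian elements, and $c(A)\le2\|A\|_2^2$.

Call a nonzero projector $P\in\mathcal N$ *admissible* if $P\preceq B^\perp$ and $c(P)\le\sqrt\alpha\,\tau(P)$. The projector $B^\perp$ is admissible. The trace $\tau$ takes finitely many values on projectors, so we may fix an admissible $P$ with $p=\tau(P)$ minimal.

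Let $H_i^a$ be the slices of $H_{i3}$. Let $\mu_a$ be a median of the spectrum of $PH_1^aP$ on the range of $P$, weighted by $\tau$. Put $A^a=PH_1^aP-\mu_aP$. We claim that

$$\sum_a\|A^a\|_2^2\le\eta p.\tag{15}$$

Steps 5 and 6 assume the contrary and construct a smaller admissible projector.

**Step 5: splitting.** With $M=\Phi_{21}P$, we have

$$PH_1^aP-MH_2^aM=PH_1^a(P-M)+PM(H_1^a-H_2^a)+MH_2^a(P-M).$$

Since $\sum_a(H_i^a)^2=I$, this gives $\sum_a\mathcal D_2(PH_1^aP)\le6\mathcal D_2(P)+3\varphi(P)$.

The median satisfies $\mu_a^2p/2\le\|PH_1^aP\|_2^2$. Hence $\sum_a\mu_a^2\le2$ and $\sum_a(A^a)^2\preceq6P$. Passing to positive and negative parts,

$$\sum_{a,\pm}c(A^a_\pm)\le\sum_ac(A^a)\le C\sqrt\alpha\,p,\qquad\sum_{a,\pm}\|A_\pm^a\|_2^2>\eta p .$$

Choose a part with the smallest ratio $c/\|\cdot\|_2^2$, and average over its level sets using (12). We obtain a nonzero projector $P'\preceq P$ with

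$$p':=\tau(P')\le p/2,\qquad c(P')\le C\beta p',\qquad\beta=\alpha^{1/4}\eta^{-1/2}.$$

Apply (14) to $P'$. By (12) and (13), some level set $P''=1[Y^2>s]$, with $s\in[1/4,1/2]$, satisfies

$$\mathcal D_2(P'')+\mathcal D_3(P'')\le C\gamma^{1/4}p'=C\alpha^2p',\qquad\|P''-P'\|_2^2\le C\beta p'.\tag{16}$$

In particular, $\tau(P'')\le2p'$ and $c(P'')\le C\beta p'$.

**Step 6: restoring admissibility.** Decompose

$$X=Z+X'+K+K^*,\qquad Z=P''XP'',\quad X'=P''^\perp XP''^\perp,\quad K=P''XP''^\perp .$$

The third mode makes $K$ negligible. Indeed, $K=[P''-\Phi_{31}P'',K]$, and every matrix in this commutator commutes with matrices on mode 2. Also $\|K\|_2=\|K^*\|_2\le\sqrt{2p'}$. So for Hermitian $A\in\mathcal N$,

$$|e_2(K+K^*,A)|\le2|\operatorname{tr}(\rho K\,\Phi_{21}A)|\le4\|A\|_\sigma\|K\|_2\sqrt{\mathcal D_3(P'')}\le C\alpha p'\|A\|_\sigma.\tag{17}$$

Moreover, $e_2(Z,X')\le\mathcal D_2(P'')$. Thus $\mathcal J(X)=\mathcal J(Z)+\mathcal J(X')+O(\alpha p')$. Minimality of $X$ forces $\mathcal J(Z)\le C\alpha p'$. Using (17) once more,

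$$e_2(Z,I-Z)+e_2(Z,B)+e_2(Z,I-X)\le C\alpha p'.$$

Let $Q=1[Z>1/2]\preceq P''$. We have $Q\preceq2Z$ and $Q^\perp\preceq2(I-Z)$. Since $\mathcal D_2(Q)=e_2(Q,Q^\perp)$, the last display and (13) give

$$c(Q)+\tau(QB)\le C\alpha p'.$$

Little mass is lost, because $\tau(P''-Q)\le2\tau(P''(I-X))\le C\beta p'$.

Finally, let $Q'=1[B^\perp QB^\perp>1/2]$. By (13), $\|Q'-Q\|_2^2\le C\alpha p'$. Hence

$$Q'\preceq B^\perp,\qquad c(Q')\le C\alpha p',\qquad|\tau(Q')-p'|\le\|Q'-P'\|_2^2\le C\beta p'.$$

For small $\alpha$, the projector $Q'$ is admissible and $\tau(Q')\le3p/4$. This contradicts minimality and proves (15).

**Step 7: the component.** Inequality (15) says that

$$\Big\|PR_{13}P-PR_1\otimes\sum_a\mu_aE^a\Big\|^2\le\eta p.$$

By (F4), $\|[P,R_{13}]\|^2\le2\sqrt\alpha\,p$. Hence $\nu(P\rho P)^2\le C\eta p$ by (F2).

Applying (14) to $P$ gives $\mathcal D_3(P)\le C\sqrt\alpha\,p$. Put $P_1=P$ and $P_j=1[\Phi_{j1}P>1/2]$ for $j=2,3$. Then $\|(P_1-P_j)R\|^2\le4\mathcal D_j(P)$. Since $P_j\preceq2\Phi_{j1}P$, we also have $\|P_j\zeta\|^2\le2\varphi(P)$ for all three modes. Therefore

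$$\|(P_1-P_j)R_\circ\|^2+\|P_1P_2P_3R_\circ-PR\|^2\le C\sqrt\alpha\,p .$$

Give $P_1,P_2,P_3$ label $1$. For $\rho_\circ$, the resulting block has trace at least $p/2$, and $\kappa+\nu(\rho_\circ^{(1)})^2\le C\eta p$. ∎

### 5.7 Proof of Theorem 4.1

The defect vanishes on OPM states, so Lemma 4.1(a) gives the lower bound. The OPM states form a compact set. For the upper bound we may therefore assume, by continuity, that $\rho\succ0$.

Fix a finite label set large enough that some nonzero label is always unused. For a labeling, put

$$E=\kappa+\sum_{x\ne0}\nu(\rho^{(x)})^2,\qquad U=\operatorname{tr}\rho^{(0)}.$$

We first show that there is an absolute constant $C_0$ such that every labeling $P$ can be replaced by one with

$$E'\le E/2+C_0\delta^2,\qquad U'\le U+C_0(E+\delta^2).\tag{18}$$

Take $Q$ from Lemma 4.2, and let $\tilde\rho^{(x)}$ be its blocks. Comparing $Q^xR$, $Q_1^xR$, $P_3^xR$ and $P^xR$ in turn gives $\sum_x\|(Q^x-P^x)R\|^2\le CE+C_\gamma\delta^2$. By (F2) and Lemma 4.1(c),

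$$\sum_{x\ne0}\nu(\tilde\rho^{(x)})^2\le CE+C_\gamma\delta^2,\qquad\sum_x\delta(\tilde\rho^{(x)})^2\le C\gamma E+C_\gamma\delta^2 .$$

The last assertion of Lemma 4.2 also gives $\operatorname{tr}\tilde\rho^{(0)}\le U+CE+C_\gamma\delta^2$.

Apply Lemma 4.3 inside each nonzero block with $x\ne0$. The retained part keeps label $x$, and the rest receives label $0$. The new cut is at most $\kappa(Q)$ plus the cuts inside the blocks. Thus

$$E'\le(Ct^2+C_t\gamma)E+C_{t,\gamma}\delta^2,\qquad U'\le U+C_{t,\gamma}(E+\delta^2).$$

Choosing $t$ and then $\gamma$ small proves (18).

Now put $\eta=1/(4C_0)$. By compactness, choose a labeling that minimizes $E+\eta U$. Comparison with (18) gives $E\le C\delta^2$. Lemma 4.1(c) then gives $\sum_x\delta(\rho^{(x)})^2\le C\delta^2$.

Let $\epsilon$ be the constant of Lemma 4.4 for this $\eta$. Suppose that $U>0$ and $\delta(\rho^{(0)})^2\le\epsilon U$. Then that lemma finds a component inside $\rho^{(0)}$. Giving it an unused label strictly decreases $E+\eta U$, which is impossible. Hence $U\le C\delta^2$.

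Discard block $0$. Replace each other block by the product of its normalized marginals, keeping its trace. By Lemma 4.1(c) and (d), the resulting sum is within $C\delta$ of $\rho$. Normalizing it at most doubles the distance. If the sum is zero, then $\delta\ge1/C$ and any OPM state will do. ∎

### 5.8 Proof of Theorem 3.1

**Reduction to four modes.** Put $s=\min_iS_i$. Fix $j\ge3$, and merge all modes other than $1,2,j$ into one mode $W$.

For a set $J$ and distinct modes $i,l\notin J$, weak monotonicity gives $S_{J\cup\{i\}}+S_{il}\ge S_J+S_l$. So adding the mode $i$ lowers the entropy by at most $\Gamma$. Hence $S_W=S_{12j}\ge s-2\Gamma$.

Complementary sets of modes have equal entropy. Thus every pair among $1,2,j,W$ has entropy at most $s+\Gamma$. Every conditional mutual information among three of these four modes is therefore at most $4\Gamma$.

**The components are nearly pure.** Theorem 3.2 gives an OPM state

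$$\sigma=\sum_yp_y\,\sigma_1^y\otimes\sigma_2^y\otimes\sigma_j^y$$

within $C\sqrt\Gamma$ of $\rho_{12j}$. Applied to $1,2,W$, it also shows that $\rho_{1W}$ is within $C\sqrt\Gamma$ of a separable state, that is, a mixture of product states.

Regard $R_{12j}$ as a vector on the row modes $1,2,j$ and the column modes $\bar1,\bar2,\bar j$. It is the image of $\mathcal T$ under an isometry defined on the support of $\rho_W$. Local channels preserve separability. So the marginal of $R_{12j}$ on $1\bar1$, and hence that of $\sigma^{1/2}$, is within $C\sqrt\Gamma$ of a separable state $\pi$.

The latter marginal is $\sum_yp_yz_yz_y^*$, where the vectors $z_y=\operatorname{Vec}((\sigma_1^y)^{1/2})$ are orthonormal. Let $\ell_y=\|\sigma_1^y\|_\sigma$, and let $q_y$ be the mass that $\pi_1$ gives to the support of $\sigma_1^y$. Separability implies $z_y^*\pi z_y\le q_y\ell_y$. Measuring along the $z_y$ and using (F1), we get

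$$1-C\Gamma\le\sum_y\sqrt{p_yq_y\ell_y}\le\Big(\sum_yp_y\ell_y\Big)^{1/2}.$$

Thus $\sum_yp_y(1-\ell_y)\le C\Gamma$, and likewise for modes $2$ and $j$. Replace each $\sigma_i^y$ by the projector onto a top eigenvector. This gives orthonormal families $(a_y),(b_y),(c_y)$ with

$$h\Big(\rho_{12j},\ \sum_yp_y\,a_ya_y^*\otimes b_yb_y^*\otimes c_yc_y^*\Big)^2\le C\Gamma.\tag{19}$$

**Aligning the modes.** Let $(v_1^x)$ and $(v_2^x)$ be the first two families in (19) for $j=3$. Measure modes 1 and 2 along them, counting an outcome outside a family as a disagreement. The labels disagree with probability at most $C\Gamma$.

For any $j\ge3$, put $m_y=\max_x|\langle v_1^x,a_y\rangle|^2$. In the mixture (19), these two labels agree with probability at most $\sum_yp_ym_y$. Hence $\sum_yp_y(1-m_y)\le C\Gamma$ by (F1).

When $m_y>1/2$, let $x(y)$ be the maximizing index. This map is injective because the $a_y$ are orthonormal. Set $v_j^{x(y)}=c_y$. The labels of modes $1$ and $j$ then disagree with probability at most $C\Gamma$ in the mixture, and hence in $\mathcal T$.

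By a union bound, the projection of $\mathcal T$ onto the span of the tensors $v_1^x\otimes\cdots\otimes v_k^x$ loses squared norm at most $Ck\Gamma$. This projection is OD.

If $\mathcal T$ is symmetric, measure modes 1 and 3 along $(v_1^x)$ and mode 2 along $(v_2^x)$. The labels of modes 1 and 3 each agree with that of mode 2, except with probability $C\Gamma$. So they agree with each other except with probability $C\Gamma$. By symmetry this holds for every pair of modes, and we may use $(v_1^x)$ throughout.

**The converse bound.** Complete the factors of a nearest OD tensor to bases, and let $X_i$ be the outcome of measuring mode $i$ in its basis. Then $\Pr(X_i\ne X_l)\le\varepsilon^2$. Fano's inequality bounds each conditional Shannon entropy $H(X_i|X_l)$ by $b=\varepsilon^2\log(ed/\varepsilon^2)$. Hence

$$S_{ij}\le H(X_i,X_j)\le H(X_l)+2b.$$

For $n\ne l$, Holevo's bound gives $S_l\ge H(X_l)-H(X_l|X_n)\ge H(X_l)-b$. Thus $\Gamma\le3b$. ∎

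## 6 Conclusion

We have shown that near agreement of the one-mode and two-mode entropies forces a tensor to be nearly orthogonally decomposable, uniformly in the dimension. In quantum terms, such a pure state is close to a generalized GHZ state. The underlying reason is that three approximate Markov conditions force a common classical label, although a single one does not force proximity to any Markov chain.

Our absolute constants are large, and the results are informative only when the entropy gap is small. We have not settled the case of large gaps. In particular, we do not know whether every unit tensor of order $k\ge4$ has overlap at least $e^{-Ck\Gamma}$ with some unit OD tensor.
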